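# Budget-Constrained Multiple Plays with an Approximation Oracle: The Optimal Regret Is $T^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit in which $K$ of $N$ arms are played per round. The selection must meet budget constraints, and the player optimizes over feasible selections through an $\alpha$-approximation oracle. When only the total outcome of a selection is observed, the best known $\alpha$-regret of an efficient algorithm has been of order $T^{2/3}$ since 2007. It has been asked whether $\sqrt T$ is attainable. We show that it is not.

First, in the stochastic setting, every algorithm making at most $e^{cN}$ oracle calls has $\alpha$-regret $\Omega(K(NT)^{2/3})$ on some instance with $K=\Theta(N)$. This holds even if it is given a nearly optimal exploration distribution. Unless $\mathrm{NP}=\mathrm{RP}$, the exponent $2/3$ is also optimal for an explicit problem whose offline version is solvable exactly in polynomial time.

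Second, in the adversarial setting, we match the lower bound up to a constant factor. We also show that $\sqrt T$ regret becomes attainable if individual outcomes are observed, or if a reward-maximizing player may drop arms from a feasible selection.

## 1 Introduction

Zhou and Tomlin (2018) add two practical features to the multi-armed bandit: exactly $K$ arms are played at once, and plays consume a budget. In their model every set of $K$ arms is available, so choosing a set amounts to sorting. This changes when each selection must itself respect budgets, for example on money, space and bandwidth. Finding the best selection is then NP-hard in general, and one has to rely on an approximation algorithm.

The basic question is whether an offline $\alpha$-approximation algorithm can be turned into a learning algorithm that performs like $\alpha$ times the best fixed selection, up to the usual $\sqrt T$ regret. Kakade, Kalai and Ligett (2009) showed that it can under full information. When only the total outcome is observed, they obtained regret of order $T^{2/3}$. Garber (2017) and Hazan et al. (2018) reduced the number of oracle calls, but the exponent remained. The latter paper poses an oracle-efficient $\tilde O(\sqrt T)$ algorithm as an open problem.

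We answer this question in the negative and determine the worst-case rate in both the horizon and the dimension. The obstacle is computational, since exponentially many oracle calls do give $\sqrt T$ regret. For rewards, it needs two features together: feedback on totals only, and the obligation to play exactly $K$ arms. Removing either one restores $\sqrt T$ regret with polynomially many calls.

### Related Work

Cumulative budgets with unknown costs are studied by Zhou and Tomlin (2018) and Immorlica et al. (2022). Our constraints apply within each round. If, in addition, each play uses one unit of an overall budget $B$, our results apply with $T=\lfloor B/K\rfloor$.

With an exact oracle that accepts weights of both signs, $\tilde O(\sqrt T)$ regret is attainable in polynomial time (Hazan and Karnin 2016; Ito et al. 2019). Bacchiocchi, Cesari and Colomboni (2026) give an efficient minimax-optimal algorithm when all $K$-sets are feasible. For individually observed outcomes, Chen, Wang and Yuan (2013) handle approximation oracles in the stochastic case. Audibert, Bubeck and Lugosi (2014) prove the adversarial rate $\sqrt{NKT}$ for exact optimization.

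The closest lower bound is due to Kakade et al. (2009). They observe that a player with no exploration basis can suffer linear regret, because a good action can be hidden from the oracle. For this reason the $T^{2/3}$ algorithms assume such a basis, a barycentric spanner in the sense of Awerbuch and Kleinberg (2004). We borrow the idea of a hidden action and prove a lower bound when the basis *is* supplied. We also use costly revealing actions from partial monitoring (Cesa-Bianchi, Lugosi and Stoltz 2006) and noise shared across arms (Cohen, Hazan and Koren 2017).

## 2 Main Results

Sets of arms are identified with vectors in $\{0,1\}^N$. Let $\mathcal S$ be the family of feasible sets, each of size exactly $K$ unless stated otherwise. We allow any such family; every one can be described by sufficiently many budget constraints.

In round $t\le T$ the player chooses $a_t\in\mathcal S$, and the arms have outcomes $r(t)\in[0,1]^N$. Unless stated otherwise, the player observes only $Y_t=\langle a_t,r(t)\rangle$.

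We treat *rewards* ($\sigma=1$, $0<\alpha\le1$) and *costs* ($\sigma=-1$, $\alpha\ge1$) together, and regard $\alpha$ as a constant. An $\alpha$-oracle maps each $w\in\mathbb R^N_{\ge0}$ to a set $\mathcal O(w)\in\mathcal S$ such that

$$\sigma\langle \mathcal O(w)-\alpha a,\,w\rangle\ge0\quad\text{for all }a\in\mathcal S.\tag{1}$$

The $\alpha$-regret is

$$\mathcal R=\max_{a\in\mathcal S}\ \mathbb E\sum_{t=1}^T\sigma\langle \alpha a-a_t,\,r(t)\rangle .$$

A distribution $\pi$ on $\mathcal S$, with $\Sigma=\mathbb E_\pi[aa^\top]$, is a *$\kappa$-design* if every $a\in\mathcal S$ lies in the range of $\Sigma$ and satisfies $a^\top\Sigma^+a\le\kappa N$. Every finite subset of $\mathbb R^N$ has a 1-design (Kiefer and Wolfowitz 1960).

A *query* is an oracle call or a test of whether a given set is feasible. The player may play any set that was supplied with the design, was returned by the oracle, or passed a test.

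| Setting | Upper bound | Lower bound | Source |
|---|---|---|---|
| Exact oracle, signed weights | $\mathrm{poly}(N)\tilde O(\sqrt T)$ | $\Omega(\sqrt T)$ | Hazan and Karnin (2016) |
| $\alpha$-oracle | $\mathrm{poly}(N)T^{2/3}$ | | Kakade et al. (2009) |
| $\alpha$-oracle, $\kappa=O(1)$ | $O(K(NT)^{2/3})$ | $\Omega(K(NT)^{2/3})$ for $K=\Theta(N)$ | Theorems 1, 3 |
| Explicit problem, offline in P | $\mathrm{poly}(N)T^{2/3}$ | exponent $2/3$, unless $\mathrm{NP}=\mathrm{RP}$ | Theorems 2, 3 |
| $\alpha$-oracle, individual outcomes | $O(\sqrt{NKT})$ | | Theorem 4 |
| $\alpha$-oracle, arms may be dropped | $\tilde O(KN^{3/2}\sqrt T)$ | | Theorem 5 |

*Table 1: Regret with polynomially many oracle calls (polynomial time for the explicit problem).*

### 2.1 Stochastic Setting

Here the vectors $r(t)$ are independent and identically distributed. Our main result is the following.

**Theorem 1.** *Fix a rational $\alpha\in(0,1)$ for rewards, or any $\alpha>1$ for costs. There are constants $c,\kappa>0$ and integers $N_0,K_0$, depending only on $\alpha$, with the following property. Let $(N,K)$ be a multiple of $(N_0,K_0)$, and let $N^2\le T\le e^{cN}$. For every randomized player making at most $e^{cN}$ queries, there are instances, each supplied with a $\kappa$-design, on which*

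*(a) $\mathcal R\ge cKN^{1/3}T^{2/3}$, with independent Bernoulli arms;*

*(b) $\mathcal R\ge cK(NT)^{2/3}$, with arms that are dependent within a round.*

*In the cost version, the best feasible set has cost zero.*

Taking $N$ to be a large multiple of $\log T$ shows that no algorithm with $\mathrm{poly}(N,T)$ queries has regret $\mathrm{poly}(N)T^{2/3-\epsilon}$. For costs, the conclusion survives any weakening of the benchmark: even with a $1.01$-oracle, the player cannot compete with $100$ times the optimum at a better rate.

The restrictions on the number of queries and on $\alpha$ cannot simply be removed. Calling the oracle on the grid $\{0,1/T,\dots,1\}^N$ produces a set whose cumulative outcome is within $(1+\alpha)K$ of the benchmark. A linear bandit algorithm on the returned sets then has regret $O(KN\sqrt{T\log T})$ (Bubeck, Cesa-Bianchi and Kakade 2012). If $\alpha=1$ and all sets have size $K$, adding a constant to all weights yields an oracle for signed weights.

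When sizes may vary, the barrier persists for $\alpha=1$, and it needs no black box.

**Theorem 2.** *To each CNF formula $\varphi$ on $n$ variables one can associate a family $\mathcal S_\varphi$ on $3n$ arms for which the following take polynomial time: testing feasibility, finding an exactly cheapest set for any nonnegative costs, and constructing a $\mathrm{poly}(n)$-design.*

*Suppose that, for some $\epsilon>0$, an algorithm running in time $\mathrm{poly}(|\varphi|,T)$ has expected total cost at most $\mathrm{poly}(|\varphi|)T^{2/3-\epsilon}$ whenever the costs are independent Bernoulli variables and some feasible set has cost zero. Then $\mathrm{NP}=\mathrm{RP}$.*

### 2.2 Adversarial Setting

Now the sequence $r(1),\dots,r(T)$ is arbitrary but fixed in advance. Put $\mathcal U=\alpha\,\mathrm{conv}(\mathcal S)$. Our algorithms use a subroutine $\texttt{Mix}(x,\varepsilon)$, a form of the metarounding of Carr and Vempala (2002). It returns one of two objects.

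- A *mixture* is a uniform distribution on a list of feasible sets, whose mean $p$ satisfies
$$\sigma\langle p-x,r\rangle\ge-2\varepsilon\quad\text{for all }r\in[0,1]^N.\tag{2}$$
- A *cut* is a vector $w\in[0,1]^N$ such that
$$\sigma\langle x-u,w\rangle\ge\varepsilon\quad\text{for all }u\in\mathcal U.\tag{3}$$

#### Matching Upper Bound on the Regret

Algorithm 1 follows the gradient scheme of Kakade et al. (2009) and Garber (2017), in the geometry given by the design.

> **Algorithm 1.** Set $x=0$, $\varepsilon=1/T$, $\gamma=\min\{1,(\alpha^2\kappa N^2/T)^{1/3}\}$ and $\eta=(\alpha/K)\sqrt{\kappa\gamma/T}$. In each round:
> 1. While $\texttt{Mix}(x,\varepsilon)$ returns a cut $w$, set $x\gets x-\sigma\varepsilon K^{-2}\Sigma w$.
> 2. With probability $1-\gamma$, play a set drawn from the mixture.
> 3. Otherwise play $a_t\sim\pi$ and set $x\gets x+\sigma\eta Y_ta_t/\gamma$.

**Theorem 3.** *For any family of sets of size at most $K$ with a $\kappa$-design, Algorithm 1 uses $\mathrm{poly}(N,T,\kappa)$ oracle calls and arithmetic operations, and*
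$$\mathcal R\le2(\alpha^2\kappa)^{1/3}K(NT)^{2/3}+2.$$

#### Upper Bound with Individual Outcomes

Suppose the player sees $r_j(t)$ for each $j\in a_t$, as in Zhou and Tomlin (2018). No design is then needed. We use a mirror step from Audibert et al. (2014). For $x>0$ and $\ell\ge0$, let $\texttt{Step}(x,\ell)$ have coordinates $(x_j^{-1/2}+\ell_j+\lambda)^{-2}$, where $\lambda$ makes all the brackets positive and the coordinates sum to $\alpha K$.

> **Algorithm 2.** Set $x=(\alpha K/N)\mathbf 1$, $\varepsilon=1/T$, $\eta=\sqrt{2/T}$ and $\delta=\varepsilon/(2(\alpha K)^{3/2})$. In each round:
> 1. While $\texttt{Mix}(x,\varepsilon)$ returns a cut $w$, set $x\gets\texttt{Step}(x,\delta w)$ for rewards, or $x\gets\texttt{Step}(x,\delta(\mathbf 1-w))$ for costs.
> 2. Play $a_t$ drawn from the mixture, whose mean is $p$.
> 3. Let $l=\mathbf 1-r(t)$ for rewards and $l=r(t)$ for costs. Set $\hat l_j=l_j\mathbb 1[j\in a_t]/\max(x_j,p_j)$ and $x\gets\texttt{Step}(x,\eta\hat l)$.

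**Theorem 4.** *Algorithm 2 makes $\mathrm{poly}(N,T)$ oracle calls, and $\mathcal R\le2\sqrt{2\alpha NKT}+4$.*

#### Upper Bound When Arms May Be Dropped

We return to feedback on totals. Consider rewards, and let $\mathcal S$ be a family of sets of size at most $K$ that is closed under taking subsets. We discard the arms $j\notin\mathcal O(e_j)$, which by (1) belong to no feasible set.

Algorithm 3 combines the exploration scheme of Abernethy, Hazan and Rakhlin (2008), the entropic barrier of Bubeck and Eldan (2015), and cuts near a centroid (Bertsimas and Vempala 2004). Exact means are obtained by dropping arms, as in Lavi and Swamy (2011).

> **Algorithm 3.** Set $P=[0,1]^N$, $\theta=0$, $\varepsilon=\alpha/(4NT)$, $L=\log(2NT/\alpha)$ and $\eta=\sqrt{L/(NK^2T)}$. In each round:
> 1. Let $x$ and $H$ be the mean and covariance of the density proportional to $e^{\langle\theta,v\rangle}$ on $P$. Put $y^{i,\pm}=x\pm H^{1/2}e_i/6$.
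> 2. Call $\texttt{Mix}(y+2\varepsilon\mathbf 1,\varepsilon)$ for each of these $2N$ points $y$. If a call returns a cut $w$, intersect $P$ with $\{v:\langle w,v-y\rangle\le0\}$ and return to step 1.
> 3. Pick $(i,\pm)$ uniformly and draw a set from the mixture for $y=y^{i,\pm}$, whose mean is $p$. Keep each of its arms $j$ with probability $y_j/p_j$, and play the result.
> 4. Set $\hat r=\pm6NY_tH^{-1/2}e_i$ and $\theta\gets\theta+\eta\hat r$.

**Theorem 5.** *Algorithm 3 makes $\mathrm{poly}(N,T)$ oracle calls in expectation, and $\mathcal R=O(KN^{3/2}\sqrt{TL})$.*

Theorem 5 bounds oracle calls only. We do not analyze the numerical computation of $x$ and $H$.

## 3 Proofs

The lemmas stated in this section are proved in the appendices.

### Proof of Theorem 1

The instance has good sets that the oracle reveals only if the query already encodes the unknown means. The known sets with small regret give no information about those means, and the informative sets have large regret.

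**The family.** Let $\beta=\min(\alpha,1)$ and $q=\lceil2/\beta\rceil$, so that $q=2$ for costs. Let $n$ be a large multiple of $q$ such that $\beta n/4$ is an integer. The arms consist of $n$ *groups* of $q$ arms each, $2n$ *heavy* arms, and $n$ *empty* arms. Thus $N=(q+3)n$, and we take $K=2n$.

There are two independent, uniformly random secrets. The vector $A\in[q]^n$ *marks* one arm in each group, and $D$ is a set of $n$ heavy arms.

Put $h=\alpha n$ for rewards and $h=0$ for costs. A *tail* is any set of $h$ heavy arms and $n-h$ empty arms. The feasible sets are:

- *blocks*, consisting of $n/q$ whole groups and a tail;
- *probes*, which are all $K$-sets with between $\beta n/4$ and $\beta n/2$ heavy arms;
- *transversals*, consisting of the $n$ marked arms and a tail;
- for rewards only, the set $a^\ast$ consisting of the marked arms and $D$.

Blocks and probes do not depend on the secrets, and we call them *public*.

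**The oracle.** For $w\ge0$, let $m(w)$ be the weight of the marked arms. Let $b(w)$ be the best total weight of $n/q$ groups, where best means largest for rewards and smallest for costs. The call $w$ *hits* if
$$\sigma(\alpha m(w)-b(w))>0.$$
If it does not hit, the oracle returns the best public set. If it hits, the oracle returns the best among the public sets and transversals. Ties are broken by a fixed order.

A feasibility test *hits* if the group arms in the tested set are exactly the marked arms.

**Lemma 1.** *This oracle satisfies (1). There is a distribution on probes that is a $(32/\beta)^2$-design for all values of the secrets.*

**Lemma 2.** *There is $c_1=c_1(\alpha)>0$ such that any fixed query hits with probability at most $e^{-c_1n}$ over $A$.*

**The outcomes.** Call the marked arms *active* for rewards, and the unmarked group arms *active* for costs. In both cases each group has exactly one active arm. Let $0<\Delta\le\beta/48$.

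- In case (a), heavy arms are $\mathrm{Bern}(1/2)$ and active arms are $\mathrm{Bern}(\Delta)$, independently.
- In case (b), draw $U$ uniformly from $[0,1]$ in each round. Heavy arms equal $U$ and active arms equal $6\Delta U(1-U)$.

All other arms equal zero. The means are the same in both cases. Put $\nu=n$ in case (a) and $\nu=n^2$ in case (b), and set
$$\Delta=c_2(\nu/T)^{1/3}.$$
Since $T\ge N^2$, we have $\Delta\le c_2$. We choose $c_2$ small, then $c$ small, and then $n$ large, all depending only on $\alpha$.

**Regret per round.** Compare with $a^\ast$ for rewards, so that the benchmark is $\alpha n/2+\alpha n\Delta$ per round. A block has mean $\alpha n/2+n\Delta/q$, a probe has mean at most $\alpha n/4+n\Delta$, and a transversal has mean $\alpha n/2+n\Delta$.

For costs, compare with a transversal, which has cost zero. A block has mean $n\Delta/2$, and a probe has mean at least $n/8$.

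In both versions, the expected regret of one round is therefore at least the following.

| block | probe | transversal | $a^\ast$ |
|---|---|---|---|
| $\beta n\Delta/2$ | $\beta n/8$ | $-n\Delta$ | $-K$ |

Until $a^\ast$ is tested, the game coincides with the game in which $a^\ast$ is infeasible, and that game is independent of $D$. So $a^\ast$ is tested with probability at most $e^{cN}/\binom{2n}{n}$. Its total contribution to the expected regret is at least $-KTe^{cN}2^{-n}\ge-1$.

Let $M$ be the number of probes played, $E$ the event that some query hits, and $\bar{\mathcal R}$ the regret averaged over the secrets. Outside $E$, only public sets are played. Hence

$$\bar{\mathcal R}\ge\frac{\beta n}{8}\,\mathbb EM-n\Delta T-1,\tag{4}$$

$$\bar{\mathcal R}\ge n\Delta T\Big(\frac\beta2\,\mathbb P(E^c)-\mathbb P(E)\Big)-1.\tag{5}$$

For large $n$ we have $\beta n\Delta T/8\ge1$. Suppose, for a contradiction, that $\bar{\mathcal R}\le\beta n\Delta T/8$. Then (4) gives $\mathbb EM\le16\Delta T/\beta$. With $M_0=256\Delta T/\beta^2$, Markov's inequality gives

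$$\mathbb P(M>M_0)\le\beta/16.\tag{6}$$

**The blind game.** Run the player with the same outcomes, but let the oracle always return the best public set, and let tests accept only public sets. Stop just before the number of probes would exceed $M_0$. Let $X$ be the transcript, including the player's internal randomness. The real and blind games agree until the first hit or this stop.

**Lemma 3.** *(i) Let $P_\delta$ be the law of $\mathrm{Bin}(k,1/2)+\mathrm{Bern}(\delta)$, with independent summands. If $\Delta\le1/2$, $\delta'\in[0,\Delta]$ and $\delta\in[\Delta/q,\Delta]$, then*
$$\mathrm{KL}(P_{\delta'}\Vert P_\delta)\le16\Delta^2/k+q\Delta2^{-k}.$$
*(ii) Let $F_\theta$ be the law of $U+\theta U(1-U)$. For $\theta,\theta'\in[0,1/2]$, we have $\mathrm{KL}(F_{\theta'}\Vert F_\theta)\le216(\theta-\theta')^2$.*

**Lemma 4.** *In the blind game, $I(A;X)\le CnM_0\Delta^2/\nu$, where $C$ depends only on $\alpha$.*

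By the choice of $\Delta$, this gives $I(A;X)\le C'c_2^3n$ with $C'=C'(\alpha)$.

Let $E'$ be the event that some query recorded in $X$ hits $A$. Under the product of the marginal laws of $A$ and $X$, Lemma 2 and a union bound give $E'$ probability at most $e^{cN-c_1n}\le e^{-c_1n/2}$.

For any laws $P,Q$, data processing gives $P(E')\log(1/Q(E'))\le\mathrm{KL}(P\Vert Q)+\log2$. Applying this to the joint law and the product law,

$$\mathbb P(E')\le\frac{C'c_2^3n+\log2}{c_1n/2}\le\frac\beta{16}$$

for small $c_2$ and large $n$.

Together with (6), this yields $\mathbb P(E)\le\beta/8$. Now (5) gives
$$\bar{\mathcal R}\ge\tfrac5{16}\beta n\Delta T-1>\tfrac18\beta n\Delta T,$$
a contradiction. So some value of the secrets gives regret at least $\beta n\Delta T/8=(\beta c_2/8)\,n\nu^{1/3}T^{2/3}$. This proves (a) and (b). ∎

### Proof of Theorem 2

There is one arm for each of the $2n$ literals, and a set $J$ of $n$ further arms. The feasible sets are:

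- the *pairs* $\{x_i,\bar x_i\}$;
- the *probes* $J$ and $J\cup\{z\}$, for each literal $z$;
- the satisfying assignments of $\varphi$, viewed as sets of $n$ true literals.

Feasibility is easy to test. The probes are linearly independent, and every feasible set is a combination of them with coefficients at most $\max(n,2)$ in absolute value. So the uniform distribution on probes is a $\mathrm{poly}(n)$-design.

**Offline minimization.** Given $w\ge0$, let $y_i$ be the weight of pair $i$. Let $A_w$ choose a lighter literal from each pair. An assignment that differs from $A_w$ at two indices $i,j$ has weight at least $(y_i+y_j)/2$, so it is no cheaper than some pair. It therefore suffices to examine the pairs, the probes, and the $n+1$ assignments within Hamming distance one of $A_w$.

**Reduction.** Choose $T$ to be a power of 8, polynomial in $|\varphi|$, such that the promised cost bound $R$ satisfies $R\le10^{-4}T^{2/3}$. Put $\Delta=T^{-1/3}$. We may assume $n2^{-n}\le\Delta$, since otherwise exhaustive search takes polynomial time.

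Run the algorithm with the following simulated feedback:

- for a pair, $\mathrm{Bern}(\Delta)$;
- for $J$, $\mathrm{Bin}(n,1/2)$;
- for $J\cup\{z\}$, $\mathrm{Bin}(n,1/2)+\mathrm{Bern}(\Delta/2)$.

Accept as soon as it chooses a satisfying assignment. Reject if it finishes, exceeds its time bound, or chooses an infeasible set. An unsatisfiable formula is never accepted.

Suppose $A$ satisfies $\varphi$. Consider the instance in which arms of $J$ cost $\mathrm{Bern}(1/2)$, literals false under $A$ cost $\mathrm{Bern}(\Delta)$, and true literals cost zero. Every pair and probe has mean cost at least $\Delta$. So the algorithm fails to choose a satisfying assignment with probability at most $R/(\Delta T)\le10^{-4}$. It also plays at most $2R/n$ probes in expectation.

Stop both this instance and the simulation when a satisfying assignment is first chosen. Their feedback differs only on probes. By the chain rule and Lemma 3(i) with $q=2$, the divergence from the true transcript to the simulated one is at most
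$$\frac{2R}{n}\cdot\frac{18\Delta^2}{n}\le0.0036.$$
By Pinsker's inequality, the simulation accepts with probability at least $0.9$. Hence SAT is in RP. ∎

### Proof of Theorem 3

**Lemma 5.** *$\texttt{Mix}(x,\varepsilon)$ can be implemented with at most $\lceil N(\sqrt K+\|x\|_2)^2/\varepsilon^2\rceil$ oracle calls and $O(N)$ operations per call. The list in a mixture has at most this length.*

If $\gamma=1$, the claim follows from $\mathcal R\le KT$. Assume $\gamma<1$.

On the range of $\Sigma$, write $\|z\|^2=z^\top\Sigma^+z$. Fix $u=\alpha a$ with $a\in\mathcal S$, so that $\|u\|^2\le\alpha^2\kappa N$. By (3) and $w^\top\Sigma w\le K^2$, each cut decreases $\|x-u\|^2$ by at least $\varepsilon^2/K^2$.

Let $x_t$ be the value of $x$ after step 1. The remaining update is $\eta g_t$, where $g_t=\sigma Y_ta_t/\gamma$ in an exploration round and $g_t=0$ otherwise. Conditionally on the past,
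$$\mathbb Eg_t=\sigma\Sigma r(t),\qquad\mathbb E\|g_t\|^2\le K^2N/\gamma .$$
Expanding $\|x_t+\eta g_t-u\|^2$ and telescoping gives

$$\mathbb E\sum_t\sigma\langle u-x_t,r(t)\rangle\le\frac{\alpha^2\kappa N}{2\eta}+\frac{\eta TK^2N}{2\gamma}=\gamma KT .$$

By (2), replacing $x_t$ by the mixture costs at most $2\varepsilon T=2$. Exploration costs at most another $\gamma KT$. This proves the regret bound.

Finally, $\|x-u\|$ never exceeds $\rho=\sqrt{\kappa N}(\alpha+\eta TK/\gamma)$. So each round has at most $\rho^2K^2T^2$ cuts. Since $\|x\|_2\le\sqrt K\|x\|$, Lemma 5 bounds the total work by a polynomial. ∎

### Proof of Theorem 4

Let $\mathsf D(u,x)=\sum_j(\sqrt{u_j}-\sqrt{x_j})^2/\sqrt{x_j}$ be the Bregman divergence of $-2\sum_j\sqrt{x_j}$. Fix $u=\alpha a$ with $a\in\mathcal S$. Initially $\mathsf D(u,x)\le2\sqrt{\alpha NK}$.

Let $x'=\texttt{Step}(x,\ell)$. The coordinates of $u$ and $x'$ have the same sum, so the three-point identity reads
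$$\langle x'-u,\ell\rangle=\mathsf D(u,x)-\mathsf D(u,x')-\mathsf D(x',x).$$
With $d_j=\sqrt{x_j}-\sqrt{x_j'}$, we have $x_j-x_j'\le2\sqrt{x_j}\,d_j$ and $2\ell_j\sqrt{x_j}\,d_j-d_j^2/\sqrt{x_j}\le x_j^{3/2}\ell_j^2$. Hence

$$\langle x-u,\ell\rangle\le\mathsf D(u,x)-\mathsf D(u,x')+\sum_jx_j^{3/2}\ell_j^2.\tag{7}$$

At a cut, the left side of (7) is at least $\delta\varepsilon$ by (3). The last sum is at most $\delta^2(\alpha K)^{3/2}=\delta\varepsilon/2$. So each cut decreases $\mathsf D(u,x)$ by at least $\delta\varepsilon/2$.

In step 3, conditionally on the past,

$$\mathbb E\langle x,\hat l\rangle=\sum_j\min(x_j,p_j)l_j,\qquad\mathbb E\langle u,\hat l\rangle\le\langle u,l\rangle,\qquad\mathbb E\sum_jx_j^{3/2}\hat l_j^2\le\sqrt{\alpha NK}.$$

Summing (7), and suppressing the round index, gives

$$\mathbb E\sum_t\Big(\sum_j\min(x_j,p_j)l_j-\langle u,l\rangle\Big)\le\Big(\frac2\eta+\eta T\Big)\sqrt{\alpha NK}=2\sqrt{2\alpha NKT}.$$

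For costs, (2) says $\sum_j(p_j-x_j)_+\le2\varepsilon$. Each summand is then at least $\langle p-u,r(t)\rangle-2\varepsilon$.

For rewards, (2) says $\sum_j(x_j-p_j)_+\le2\varepsilon$. Each summand is then at least
$$\langle x-u,\mathbf 1-r(t)\rangle-2\varepsilon\ge\langle u-p,r(t)\rangle-4\varepsilon.$$
The regret bound follows in both cases.

If arm $j$ is played, $1/p_j$ is at most the length of the list, which is polynomial by Lemma 5. By (7), step 3 therefore increases $\mathsf D(u,x)$ by at most a polynomial amount. So the number of cuts is polynomial. ∎

### Proof of Theorem 5

We use three facts from Lovász and Vempala (2007, Section 5). A real log-concave random variable $V$ with mean 0 and variance 1 satisfies $\mathbb P(V\ge0)\ge1/e$, has density at most 1, and satisfies $\mathbb P(|V|>s)\le e^{1-s}$. Consequently, for an absolute constant $C$,

$$\mathbb P(V>1/6)>1/5,\qquad\log\mathbb Ee^{sV}\le Cs^2\quad\text{for }|s|\le1/2.\tag{8}$$

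Each point $y$ in step 1 satisfies $|\langle w,y-x\rangle|\le\sqrt{w^\top Hw}/6$ for all $w$. By (8), every open halfspace with $y$ on its boundary has mass greater than $1/5$. It follows that $y\in P$, and that each cut decreases
$$\log Z,\qquad Z=\int_Pe^{\langle\theta,v\rangle}dv,$$
by at least $1/5$.

Fix $u=\alpha a$ with $a\in\mathcal S$, and let $Q=(1-1/T)u+[0,2\varepsilon]^N$. The empty set and all singletons are feasible, so $[0,\alpha/N]^N\subseteq\mathcal U$. Hence $Q+2\varepsilon\mathbf 1\subseteq\mathcal U$. By (3), no cut removes a point of $Q$. In particular, each round has finitely many cuts.

In step 3, (2) gives $p\ge y\ge0$. The played set therefore has mean exactly $y$. Averaging over $(i,\pm)$ gives
$$\mathbb EY_t=\langle x,r(t)\rangle,\qquad\mathbb E\hat r=r(t),\qquad\hat r^\top H\hat r\le36N^2K^2 .$$

If $\eta>1/(12NK)$, then $KT\le12K\sqrt{NLT}$, and the bound is met by playing the empty set throughout. Otherwise (8) shows that step 4 increases $\log Z$ by at most $\eta\langle\hat r,x\rangle+36C\eta^2N^2K^2$.

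Initially $Z=1$. At the end, Jensen's inequality on $Q$ gives $\log Z\ge-NL+\langle\theta,v_Q\rangle$, where $v_Q\ge(1-1/T)u$ is the center of $Q$. Taking expectations,

$$\mathbb E\sum_t\langle u-a_t,r(t)\rangle+\frac{\mathbb E[\text{number of cuts}]}{5\eta}\le K+\frac{NL}\eta+36C\eta N^2K^2T .$$

This gives the regret bound. The first term is at least $-KT$, so the expected number of cuts is polynomial. Lemma 5 completes the proof. ∎

## 4 Discussion and Conclusion

With feedback on totals and an approximation oracle, the optimal worst-case regret of an oracle-efficient player is of order $K(NT)^{2/3}$. The exponent obtained by Kakade et al. (2009) therefore cannot be improved, even for stochastic outcomes. Theorem 2 shows that, unless $\mathrm{NP}=\mathrm{RP}$, an exact polynomial-time algorithm for all nonnegative costs does not suffice for a better exponent either.

Several questions remain. Our lower bound is proved for $K=\Theta(N)$, and for rational $\alpha$ in the reward version. The best dependence on $N$ when $K\ll N$ is open, as is the best dimension factor in Theorem 5. The family in Theorem 2 is built for the reduction. It would be interesting to know whether a classical problem, such as shortest simple paths in directed graphs with cycles, has the same barrier.

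## References

- Abernethy, J.; Hazan, E.; Rakhlin, A. 2008. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*.
- Audibert, J.-Y.; Bubeck, S.; Lugosi, G. 2014. Regret in online combinatorial optimization. *Math. Oper. Res.*
- Awerbuch, B.; Kleinberg, R. 2004. Adaptive routing with end-to-end feedback. *STOC*.
- Bacchiocchi, F.; Cesari, T.; Colomboni, R. 2026. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231.
- Bertsimas, D.; Vempala, S. 2004. Solving convex programs by random walks. *J. ACM*.
- Bubeck, S.; Cesa-Bianchi, N.; Kakade, S. 2012. Towards minimax policies for online linear optimization with bandit feedback. *COLT*.
- Bubeck, S.; Eldan, R. 2015. The entropic barrier. *COLT*.
- Carr, R.; Vempala, S. 2002. Randomized metarounding. *Random Struct. Algorithms*.
- Cesa-Bianchi, N.; Lugosi, G.; Stoltz, G. 2006. Regret minimization under partial monitoring. *Math. Oper. Res.*
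- Chen, W.; Wang, Y.; Yuan, Y. 2013. Combinatorial multi-armed bandit: General framework and applications. *ICML*.
- Cohen, A.; Hazan, T.; Koren, T. 2017. Tight bounds for bandit combinatorial optimization. *COLT*.
- Garber, D. 2017. Efficient online linear optimization with approximation algorithms. *NeurIPS*.
- Hazan, E.; Hu, W.; Li, Y.; Li, Z. 2018. Online improper learning with an approximation oracle. *NeurIPS*.
- Hazan, E.; Karnin, Z. 2016. Volumetric spanners: An efficient exploration basis for learning. *JMLR*.
- Immorlica, N.; Sankararaman, K.; Schapire, R.; Slivkins, A. 2022. Adversarial bandits with knapsacks. *J. ACM*.
- Ito, S., et al. 2019. Oracle-efficient algorithms for online linear optimization with bandit feedback. *NeurIPS*.
- Kakade, S.; Kalai, A.; Ligett, K. 2009. Playing games with approximation algorithms. *SIAM J. Comput.* Conference version in *STOC* 2007.
- Kiefer, J.; Wolfowitz, J. 1960. The equivalence of two extremum problems. *Canad. J. Math.*
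- Lavi, R.; Swamy, C. 2011. Truthful and near-optimal mechanism design via linear programming. *J. ACM*.
- Lovász, L.; Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*.
- Zhou, D. P.; Tomlin, C. J. 2018. Budget-constrained multi-armed bandits with multiple plays. *AAAI*.

## Appendix A: Proofs for Stochastic Setting

### Proof of Lemma 1

Weights are nonnegative, so (1) holds against every set over which the oracle optimizes. Let $t(w)$ be the weight of the best tail. For rewards, $t(w)\ge\alpha\,w(D)$, because a tail may use the $\alpha n$ heaviest arms of $D$.

If $w$ does not hit, the best block has weight $b(w)+t(w)$, which is at least as good as $\alpha m(w)+t(w)$. This gives (1) against every transversal and against $a^\ast$.

If $w$ hits, only $a^\ast$ remains to be checked. The best transversal has weight $m(w)+t(w)\ge\alpha\langle a^\ast,w\rangle$, as required.

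Next take a 1-design for the probes. Their convex hull is
$$\Pi=\Big\{x\in[0,1]^N:\ \sum_jx_j=K,\ \ \frac{\beta n}4\le\sum_{j\text{ heavy}}x_j\le\frac{\beta n}2\Big\},$$
because these constraints are laminar with integer bounds. Every $x\in\Pi$ lies in the range of $\Sigma$ and satisfies $x^\top\Sigma^+x\le N$.

Pick $x^0\in\Pi$ whose heavy coordinates sum to $3\beta n/8$, and let $\lambda=\beta/16$. For any $K$-set $a$, the point $y=x^0+\lambda(a-x^0)$ lies in $\Pi$, since its heavy sum differs from that of $x^0$ by at most $2n\lambda=\beta n/8$. Thus $a=(y-(1-\lambda)x^0)/\lambda$ lies in the range of $\Sigma$, and $a^\top\Sigma^+a\le(2/\lambda)^2N$. ∎

The same identity shows that a barycentric spanner of the probes is a $(32/\beta)$-approximate spanner of $\mathcal S$. It does not depend on the secrets, so it too may be given to the player.

### Proof of Lemma 2

A test hits with probability at most $q^{-n}$.

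For an oracle call $w$, let $y_i$ be the weight of group $i$, and let $\tau$ be the $(n/q)$-th best of these weights. Define
$$W_i=w_{i,A_i}\min(1,\tau/y_i),$$
with $W_i=0$ if $y_i=0$. These variables are independent, lie in $[0,\tau]$, and have means $\min(y_i,\tau)/q$. Let $W=\sum_iW_i$.

For rewards,
$$m(w)\le\sum_i(y_i-\tau)_++W,\qquad b(w)=\sum_i(y_i-\tau)_++\frac{n\tau}q,\qquad\mathbb EW\le\frac{n\tau}q .$$
A hit forces $\alpha W>n\tau/q$, and in particular $\tau>0$. By Hoeffding's inequality, this has probability at most $\exp(-2n(1/\alpha-1)^2/q^2)$.

For costs, $m(w)\ge W$ and $b(w)\le n\tau/2$. Hence
$$\mathbb EW=\tfrac12\big(b(w)+n\tau/2\big)\ge\max\{b(w),\,n\tau/4\}.$$
A hit forces $\tau>0$ and $W<\mathbb EW/\alpha$. By Hoeffding's inequality, this has probability at most $\exp(-n(1-1/\alpha)^2/8)$. ∎

### Proof of Lemma 3

In both parts we bound KL divergence by $\chi^2$ divergence.

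(i) Let $f$ and $g$ be the mass functions of $\mathrm{Bin}(k,1/2)$ and $\mathrm{Bin}(k+2,1/2)$. Then
$$\chi^2(P_{\delta'}\Vert P_\delta)=(\delta'-\delta)^2\sum_{y=0}^{k+1}\frac{(f(y-1)-f(y))^2}{(1-\delta)f(y)+\delta f(y-1)} .$$
The term $y=k+1$ equals $2^{-k}/\delta\le q2^{-k}/\Delta$. For $y\le k$ we have $f(y-1)/f(y)=y/(k-y+1)$, so the term is at most
$$\frac{2f(y)(2y-k-1)^2}{(k-y+1)^2}\le\frac{4f(y)(2y-k-1)^2}{(k-y+1)(k-y+2)}=\frac{16\,g(y)(2y-k-1)^2}{(k+1)(k+2)} .$$
Since $\sum_yg(y)(2y-k-1)^2=k+3$, these terms sum to at most $16/k$. Finally, $(\delta'-\delta)^2\le\Delta^2$.

(ii) The density of $F_\theta$ on $[0,1]$ is $f_\theta(y)=((1+\theta)^2-4\theta y)^{-1/2}$, which lies in $[2/3,2]$. Moreover $|\partial_\theta f_\theta|=|1+\theta-2y|f_\theta^3\le12$. So $\chi^2\le\frac32\cdot144(\theta-\theta')^2$. ∎

### Proof of Lemma 4

The coordinates of $A$ are independent, so
$$I(A;X)\le\sum_{i=1}^nI(A_i;X\mid A_{-i}).$$

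Fix $i$. Let $P_A$ be the law of $X$ given $A$. Let $Q_{A_{-i}}$ be its law when the mark of group $i$ is instead redrawn uniformly in every round. This second law does not depend on $A_i$, so
$$I(A_i;X\mid A_{-i})\le\mathbb E\,\mathrm{KL}(P_A\Vert Q_{A_{-i}}).$$

Apply the chain rule. Answers to queries in the blind game contribute nothing. Blocks contribute nothing, because they contain all or none of group $i$. At most $M_0$ probes are played, so it suffices to bound the contribution of one probe by $C\Delta^2/\nu$.

Let the probe have $k\ge\beta n/4$ heavy arms and $j$ arms of group $i$. If $j=0$, its contribution is zero. Assume $j\ge1$.

In case (a), group $i$ adds $\mathrm{Bern}(\delta')$ to the total under $P_A$, where $\delta'\in\{0,\Delta\}$. Under $Q_{A_{-i}}$ it adds $\mathrm{Bern}(j\Delta/q)$. The other groups add independent noise with the same law in both games, which can only reduce the divergence. Lemma 3(i) bounds the contribution by $16\Delta^2/k+q\Delta2^{-k}$. This is $O(\Delta^2/n)$, because $\Delta\ge c_2e^{-cN/3}\ge n2^{-\beta n/4}$ for small $c$ and large $n$.

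In case (b), a probe with $s\le n$ active arms has total $k(U+\theta U(1-U))$, where $\theta=6\Delta s/k\le24\Delta/\beta\le1/2$. Changing one mark changes $\theta$ by at most $6\Delta/k$. By Lemma 3(ii) and convexity of KL divergence in its second argument, the contribution is $O(\Delta^2/n^2)$. ∎

## Appendix B: Proofs for Adversarial Setting

### Proof of Lemma 5

Put $G=\sqrt K+\|x\|_2$, $m=\lceil NG^2/\varepsilon^2\rceil$ and $w_1=0$. For $k=1,\dots,m$, compute
$$g_k=\sigma(\mathcal O(w_k)-x).$$

If $\langle g_k,w_k\rangle\le-\varepsilon$, return $w_k$. It satisfies (3) by (1). Otherwise let $w_{k+1}$ be the Euclidean projection of $w_k-(\varepsilon/G^2)g_k$ onto $[0,1]^N$.

Suppose no cut is returned, and let $r\in[0,1]^N$. Since $\|g_k\|_2\le G$, telescoping $\|w_k-r\|_2^2$ gives
$$\sum_{k=1}^m\langle g_k,w_k-r\rangle\le\frac{NG^2}{2\varepsilon}+\frac{m\varepsilon}2\le m\varepsilon .$$
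Hence $\frac1m\sum_k\langle g_k,r\rangle\ge-2\varepsilon$. The uniform distribution on $\mathcal O(w_1),\dots,\mathcal O(w_m)$ therefore satisfies (2). ∎
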